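# HEIR: Nearly Tight Memory Bounds for Constant-Depth Inheritance in Streaming Decision Trees via Residual Sketching

Claude

*Autonomous unpublished manuscript*

## Abstract

In class-incremental learning, a node created after a class has left the stream can learn about that class only from its ancestors. The MIST tree of Pham et al. passes statistics to children under a Naive Bayes assumption, and restarts their quantile sketches. We determine what inheritance costs without that assumption. Fix a constant $g\ge1$, and let each of $d$ features take at least $1/\varepsilon$ values, with $\varepsilon$ small. A summary from which any descendant within $g$ levels can estimate its ranks, up to an $\varepsilon$ fraction of the class, needs
$$\Omega\big(d\cdot\min\{d^{g/2}/\varepsilon,\ 1/\varepsilon^2\}\big)$$
bits, however many samples the ancestor saw. We match this up to polylogarithmic factors with a one-pass summary, HEIR (Hashed Exemplar-Initialised Residuals). At fine accuracy, each generation therefore multiplies the memory by $\sqrt d$. Both bounds extend to every prescribed family of $(g+1)$-feature queries. They give, up to polylogarithmic factors, the best error of inherited means for classes with standard Gaussian marginals and ample data. They also give the one-pass memory of approximately greedy Gini trees of depth $g+1$.

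## 1 Introduction

A streaming tree grows after much of its data has gone. When classes arrive in sequence, a split caused by new classes must also divide the old ones, and no further sample of an old class will correct a mistake.

MIST [1] addresses this by inheritance. Each leaf keeps a mean, a variance and a KLL quantile sketch for every class and feature. At a split, the moments of the split feature are truncated and those of the other features are copied. Under a conjugate prior, Proposition 5.5 of [1] gives an inherited mean a posterior variance of $O(1/n)$, where $n$ is the discounted class count at the parent. We ask how much of this survives when features are dependent, and whether the sketches could be inherited too.

**The obstacle: splits are unknown in advance.** Copying is correct when features are independent within a class. Otherwise a split changes the other marginals, and the parent must prepare for every split that later classes might cause. The ShiftAtSplit experiment in [1] shows the resulting bias for one rule. It leaves open whether a better rule avoids the bias in similar memory.

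**Two natural remedies and their cost.** Suppose the summary must serve $g$ generations with error $\varepsilon$. A uniform replay buffer costs $\tilde O(d/\varepsilon^2)$ bits. One range sketch for every $g+1$ features costs $\tilde O(d^{g+1}/\varepsilon)$ bits. For binary features, earlier lower bounds show that replay is essentially optimal over a range of accuracies [7, 8].

**Beyond both remedies.** For numerical features and small $\varepsilon$, neither remedy is optimal. A few sample points already approximate the vector of range counts in Euclidean norm, so a linear sketch needs to resolve only the residual. The sizes of the two parts add, while their variance reductions multiply. Our lower bound shows that no summary does substantially better.

**Table 1.** Memory in bits for constant $g$ and small $\varepsilon\le d^{-(g+1)/2}$, up to polylogarithmic factors.

| Summary | One generation | $g$ generations |
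|---|---|---|
| Uniform replay | $d/\varepsilon^2$ | $d/\varepsilon^2$ |
| One sketch per feature set | $d^2/\varepsilon$ | $d^{g+1}/\varepsilon$ |
| Any weighted buffer of full rows (Proposition 5.6) | $\ge d^2/\varepsilon$ | $\ge d^{(g+3)/2}/\varepsilon$ |
| **HEIR** (Theorem 4.2) | $d^{3/2}/\varepsilon$ | $d^{(g+2)/2}/\varepsilon$ |
| **Any summary** (Theorem 5.1) | $\ge d^{3/2}/\varepsilon$ | $\ge d^{(g+2)/2}/\varepsilon$ |

**Contributions.** Throughout, $g$ is constant. The bounds in terms of $\varepsilon$ are tight when $\varepsilon$ is small and features take at least $1/\varepsilon$ values.

- **A lower bound for every workload.** If feature $j$ lies in $\deg(j)$ of the feature sets that may be queried, every summary needs $\Omega(\sum_j\min\{\sqrt{\deg(j)}/\varepsilon,1/\varepsilon^2\})$ bits (Theorem 5.1).
- **A matching summary.** HEIR attains this bound up to polylogarithmic factors in polynomial time, storing some exemplars. When all degrees are at most $1/\varepsilon^2$, a variant that stores none also attains it, with exponential decoding time (Theorem 4.2).
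- **The limit of variance reduction.** Even when all marginals are exactly Gaussian, $s\ge1$ bits per feature leave some inherited mean with squared error $\Omega(\min\{1/s,d^g/s^2\})$ (Corollary 5.3).
- **The memory of greedy trees.** An $\varepsilon$-greedy Gini tree of depth $g+1$ takes $\tilde\Theta(d\min\{d^{g/2}/\varepsilon,1/\varepsilon^2\})$ bits in one pass. The lower bound uses only two tasks with stationary classes (Theorem 5.5).

## 2 Related Work

**Streaming trees and their memory.** Hoeffding trees [2] build each child from fresh samples. Korycki and Krawczyk [4] and MIST [1] transfer information at splits, and MIST evaluates thresholds with KLL sketches [3]. Pham, Ta and Vu [5] study the memory needed for a single split. Ta and Vu [6] prove that it is $\tilde\Theta(1/\varepsilon)$ for Gini impurity with one feature and two classes. Theorem 5.5 treats $d$ features and every larger constant depth. Its heavy anchor points, which force the splits, follow [6].

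**Sketches for conjunctions and ranges.** The closest work is by Liberty, Mitzenmacher, Thaler and Ullman [7]. For conjunctions of $g+1\ge3$ binary features, they show that about $d/\varepsilon^2$ bits are needed when $1/\varepsilon^2$ is at most roughly $d^{g-1}$. They note that the case of pairs with $\varepsilon>d^{-1/2}$ follows from Van Gucht et al. [8]. Binary instances cannot give more than $\tilde O(d^{g+1})$, the cost of listing all answers. Wei and Yi [9] determine the memory for two numerical features, including logarithmic factors. We know of no earlier tight bound for many numerical features at fine accuracy.

**Origins of the techniques.** Hiding data in one column and reading it through products of the others comes from reconstruction attacks [10], which [7] also uses. Haar functions appear in Roth's discrepancy method [12]. Obtaining bounded functions with prescribed coefficients by duality is classical [11].

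HEIR combines dyadic decomposition [20], Maurey's sampling argument [15] and CountSketch [13]. Subtracting an estimate from a linear sketch is standard in sparse recovery [16]. Our exemplar-free decoder searches a finite model class, as in [17]. A variance that falls with the product of two sample sizes also appears in the interactive protocol of Gopalan et al. [18].

## 3 Preliminaries and Problem Setting

### 3.1 Inheritable Summaries

Fix $g\ge1$, put $h=g+1$, and let $d\ge h$. Samples lie in $[U]^d$, where $[U]=\{1,\dots,U\}$ and $U\ge2$ is a power of two. A node at depth $g$ is an intersection of $g$ conditions $x_j\le v$ or $x_j>v$. A rank query at a node $N$ asks for the mass of $N\cap\{x_b\le v\}$.

A *workload* $\mathcal H$ is a nonempty family of $h$-element subsets of $[d]$. It is given in advance and is not charged to memory. An *$\mathcal H$-box* restricts the features of one member of $\mathcal H$ to intervals, possibly all of $[U]$. Let $\deg(j)$ be the number of members containing $j$, and set
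$$W(\mathcal H,\varepsilon)=\sum_{j=1}^d\min\Big\{\frac{\sqrt{\deg(j)}}{\varepsilon},\frac1{\varepsilon^2}\Big\}.$$
The *complete workload* contains every $h$-set, so it covers all rank queries at depth at most $g$. Since $(d/2g)^g\le\binom{d-1}{g}\le d^g$, its value of $W$ is within a constant factor of
$$W_g(d,\varepsilon)=d\cdot\min\{d^{g/2}/\varepsilon,\ 1/\varepsilon^2\}.$$

An *$\varepsilon$-summary* for $\mathcal H$ encodes any distribution $P$ on $[U]^d$ in $S$ bits. For each fixed $\mathcal H$-box $Q$, its decoder must return $P(Q)\pm\varepsilon$ with probability at least $3/5$. The encoder may know $P$ exactly and may share random bits with the decoder.

This model covers streaming algorithms. Suppose an algorithm has error $\varepsilon$, with probability $2/3$, on the empirical distribution of $n\ge4/\varepsilon^2$ points. Running it on independent samples from $P$ gives a $2\varepsilon$-summary, by Chebyshev's inequality.

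All constants may depend on $g$, and $c_g$ denotes a sufficiently small positive one. The notation $\tilde O$ hides a power, depending on $g$, of the logarithms of the parameters. These include the stream length $n$, the class count $K$, the grid size $U$ and the inverse failure probability $1/\delta$. Streams are fixed independently of the algorithm's coins.

### 3.2 Standard Tools

**Bonami's inequality** [19, Chapter 9]. A multilinear polynomial $p$ of degree at most $g$ in independent uniform signs satisfies $\mathbb Ep^4\le9^g(\mathbb Ep^2)^2$.

**Indexing bound.** Let $\sigma\in\{\pm1\}^M$ be uniform. Suppose each $\sigma_i$ can be recovered with probability at least $3/5$ from an $S$-bit message and shared coins independent of $\sigma$. Fano's inequality gives $S\ge(1-H_2(3/5))M\ge M/35$, where $H_2$ is binary entropy.

**CountSketch** [13]. There is a random linear map on $\mathbb R^I$ with $O(B\log(|I|/\delta))$ counters, coefficients in $\{0,\pm1\}$ and a polylogarithmic seed. For fixed $y$, with probability $1-\delta$, it yields an estimate with $\|\hat y-y\|_\infty\le2\|y\|_2/\sqrt B$.

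**AMS counters** [14]. For four-wise independent signs $\xi\in\{\pm1\}^I$, the variable $\langle\xi,y\rangle^2$ has mean $\|y\|_2^2$ and variance at most $2\|y\|_2^4$. The signs need an $O(\log|I|)$-bit seed.

**McDiarmid's inequality** [21]. If changing one of $m$ independent inputs changes $f$ by at most $c$, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-2t^2/(mc^2))$.

## 4 The HEIR Framework

HEIR has two parts. A residual sketch (Section 4.1) handles one family of feature sets. Grouping by degree (Section 4.2) divides the memory among several such sketches.

### 4.1 Sketching the Residual of a Small Sample

**Motivation.** Let $E$ be a family of $h$-sets on features $V$, and let $\ell=1+\log_2U$. Index a vector $\phi(x)$ by all pairs consisting of a set $e\in E$ and a product of dyadic intervals on $e$. An entry is $1$ if its box contains $x$, and $0$ otherwise. Each $\phi(x)$ has exactly $D=|E|\ell^h$ ones.

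We want every entry of the stream average $a$ of $\phi$. A CountSketch of $a$ has error of order $\sqrt{D/B}$. For a tuple $z$ of $m$ points, write $a(z)=\frac1m\sum_i\phi(z_i)$. If $z$ is a random sample, $a-a(z)$ has squared norm about $D/m$ at most, and the error falls to $\sqrt{D/(mB)}$.

> **Algorithm 1. HEIR for one family $E$**
>
> **Update** with sample $x$:
> 1. Increment the sample count and add $\phi(x)$ to a CountSketch.
> 2. Offer $x$, restricted to $V$, to $m$ independent reservoirs of size one.
>
> **Query** a box $Q$:
> 1. Let $z$ be the contents of the reservoirs.
> 2. Divide the sketch by the sample count and subtract the sketch of $a(z)$.
> 3. Split $Q$ into dyadic boxes. For each, add its decoded residual to its entry in $a(z)$.
> 4. Return the sum.

**Removing the exemplars.** The points of $z$ need not be real samples, since only the distance from $a(z)$ to $a$ matters. The variant HEIR-F replaces the reservoirs by AMS counters. At query time it searches all tuples for the one with the smallest estimated distance.

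**Lemma 4.1 (Residual Sketch).** *Let $m\ge1$ and $\varepsilon,\delta\in(0,1/2]$. Both variants can be run in*
$$\tilde O\Big(m|V|+\frac{|E|}{m\varepsilon^2}\Big)$$
*bits so that, with probability at least $1-\delta$, they estimate the empirical mass of every $E$-box within $\varepsilon$.*

The proof is in Appendix A.1.

### 4.2 Allocating Memory by Degree

For the complete workload, $|E|$ is of order $d^{g+1}$, and the two terms balance at $m=d^{g/2}/\varepsilon$. For a general workload we group the feature sets by their smallest degree and balance each group separately.

**Theorem 4.2 (Memory of HEIR).** *Let $\mathcal H$ be any workload and let $\varepsilon,\delta\in(0,1/2]$. In one pass over a stream in any order, the empirical masses of all $\mathcal H$-boxes can be estimated within $\varepsilon$, simultaneously with probability $1-\delta$, in either of two ways:*

*(i) with $\tilde O(W(\mathcal H,\varepsilon))$ bits, and update and query time polynomial in $|\mathcal H|$, $1/\varepsilon$ and the logarithmic factors;*

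*(ii) with $\tilde O(\sum_j\sqrt{\deg(j)}/\varepsilon)$ bits consisting only of linear counters and hash seeds, and exponential query time.*

The proof is in Appendix A.2. Because the guarantee covers all boxes at once, later splits may be chosen using the summary itself.

## 5 Theoretical Analysis

The main result is Theorem 5.1, which shows that HEIR is nearly optimal. Corollary 5.3 transfers it to inherited means, and Theorem 5.5 to split decisions. Proposition 5.6 separates the optimum from replay.

### 5.1 Tightness of the Inheritance Memory

**Theorem 5.1 (Lower Bound for Inheritance).** *Let $\varepsilon\le c_g$ and $U\ge1/\varepsilon$. For every workload $\mathcal H$, every $\varepsilon$-summary has at least $c_gW(\mathcal H,\varepsilon)$ bits. This holds even if every marginal is known to be uniform and the only queries are rank queries at depth-$g$ nodes of mass at least $2^{-g}$.*

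*Proof sketch.* Take $g=1$ and the complete workload. Make half the features independent and uniform. Cut the range of each into $T$ blocks, and let a value vote $+1$ or $-1$ according to its half of its block. Each remaining feature takes a majority of these votes, after multiplying each vote by a hidden sign specific to the voter, the block and itself.

One vote has correlation of order $1/\sqrt d$ with the majority. A threshold through the middle of a block therefore reveals one hidden sign, with strength of order $1/(T\sqrt d)$. Taking $T$ of order $1/(\varepsilon\sqrt d)$ hides about $d^2T=d^{3/2}/\varepsilon$ signs. In general, a duality argument replaces the majority. The full proof is in Appendix A.3. ∎

**Remark 5.2.** The formula also prices restrictions on the tree. If $g=1$ and only $r$ designated features may be split on, then $W=\Theta(d\sqrt r/\varepsilon)$ for $\varepsilon\le d^{-1/2}$.

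### 5.2 The Limit of Variance Reduction

Consider classes on $\mathbb R^d$ whose marginals are all $\mathcal N(0,1)$. An inheritance rule reads $n$ independent samples of the class and keeps $S$ bits. It is then given a feature $b$ and a depth-$g$ node $N$ of mass at least $2^{-g}$, and estimates $\mathbb E[X_b\mid N]$. Let $\mathcal R(S,n)$ be the mean squared error of the best rule on the worst class, node and feature.

**Corollary 5.3 (Error of Inherited Means).** *For $S\ge d$ and every $n\ge1$,*
$$c_g\,r(S)\le\mathcal R(S,n)\le\tilde O\big(r(S)+1/n\big),\qquad r(S)=\min\Big\{\frac dS,\frac{d^{g+2}}{S^2}\Big\}.$$
*A one-pass rule attains the upper bound.*

The proof is in Appendix A.4.

**Remark 5.4.** This does not contradict Proposition 5.5 of [1], which concerns posterior variance within its model. It limits any extension to dependent features. A true error of $O(1/n)$ after one split requires $\Omega(\min\{dn,d^{3/2}\sqrt n\})$ bits. With fixed memory, waiting longer before splitting cannot remove the error floor.

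### 5.3 Memory of Greedy Gini Trees

A learner might hope to choose good splits without estimating ranks. The next theorem shows that this saves at most polylogarithmic factors.

For a labelled stream, let $\pi(R)$ be the fraction of all samples that lie in node $R$. Let $\pi_c(R)$ be the fraction that lie in $R$ and have class $c$. Put $\Psi(R)=\sum_c\pi_c(R)^2/\pi(R)$, with $\Psi=0$ on empty nodes. A split of $R$ into $R_L,R_R$ with Gini gain $F$ satisfies
$$\pi(R)F=\Psi(R_L)+\Psi(R_R)-\Psi(R).$$
A complete binary tree is *$\varepsilon$-greedy* if, at each internal node, the chosen split maximises $\pi(R)F$ up to $\varepsilon$. Empty children are allowed.

**Theorem 5.5 (One-Pass Greedy Trees).** *Consider producing an $\varepsilon$-greedy tree of depth $g+1$ after one pass, with probability at least $2/3$.*

*(i) $\tilde O(W_g(d,\varepsilon))$ bits suffice in any order. The dependence on the class count is polylogarithmic.*

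*(ii) If $d\ge g+2$, $\varepsilon\le c_g$ and $U\ge1/\varepsilon$, then $\Omega(W_g(d,\varepsilon))$ bits are necessary. This holds with two tasks and $g+4$ stationary classes, where the first task consists of any number $n_0\ge1/\varepsilon^2$ of independent samples of one class.*

*Proof sketch.* For (i), treat the label as one more feature and apply Theorem 4.2. For (ii), the first class is the hard instance of Theorem 5.1. The later classes force the tree to reach a chosen node, where they leave two splits tied. One hidden sign of the first class breaks the tie. The full proof is in Appendix A.5. ∎

### 5.4 Separation from Replay

A *weighted buffer* is a subset of the data with real weights, which answers a query by the total weight inside the box. It may be chosen offline.

**Proposition 5.6 (Size of Weighted Buffers).** *Let $\varepsilon\le c_g$ and $U\ge1/\varepsilon$. There is a data set on which every weighted buffer with error $\varepsilon$ on all boxes of the complete workload has $\Omega(\min\{d^{(g+1)/2}/\varepsilon,1/\varepsilon^2\})$ rows.*

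The proof is a standard Hadamard-matrix discrepancy argument, given in Appendix A.6. For $\varepsilon\le d^{-(g+1)/2}$, storing these rows in full costs $\sqrt d$ times the memory of HEIR, up to polylogarithmic factors.

## 6 Conclusion

Per-feature quantile sketches serve the current leaf in $\tilde O(d/\varepsilon)$ bits. Without independence between features, each further generation multiplies this by $\sqrt d$, until the cost reaches that of uniform replay. The same law governs inherited ranks, inherited means and greedy split decisions.

The results have several limitations. The depth is constant, the constants and logarithmic factors worsen with it, and we report no experiments. The hard classes have Gaussian marginals but are not jointly Gaussian. Theorem 5.5 concerns Gini splits and does not bound the accuracy of arbitrary classifiers. We do not know whether the counters of HEIR-F can be decoded in polynomial time.

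## Appendix A: Mathematical Proofs

**Table 2.** Assumptions of each result. The depth $g\ge1$ is constant throughout.

| Result | Assumption | Note |
|---|---|---|
| Lemma 4.1, Theorems 4.2 and 5.5(i) | Stream independent of the coins | Any order; empirical masses |
| Theorem 5.1 | $\varepsilon\le c_g$, $U\ge1/\varepsilon$ | Encoder may know the class |
| Corollary 5.3 | Standard Gaussian marginals, $S\ge d$ | Independent samples; dependent features |
| Theorem 5.5(ii) | As in Theorem 5.1, with $d\ge g+2$ | Class-incremental order |
| Proposition 5.6 | As in Theorem 5.1 | Answers are weighted counts |

### A.1 Proof of Lemma 4.1 (Residual Sketch)

Let $I$ be the index set of $\phi$, so $|I|\le|E|(2U)^h$. Every $E$-box is a disjoint union of at most $(2\ell)^h$ dyadic boxes. It therefore suffices to estimate every entry of $a$ within $\eta=\varepsilon/(2\ell)^h$. Put $\gamma=1+\sqrt{\ln(2/\delta)}\ge2$.

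**Step 1: Reservoirs give a small residual.** The points $z_i$ are independent and uniform over the stream. Hence
$$\mathbb E\|a-a(z)\|_2^2=(D-\|a\|_2^2)/m\le D/m.\tag{1}$$
Changing one point changes $\|a-a(z)\|_2$ by at most $\sqrt{2D}/m$. By McDiarmid's inequality, with probability at least $1-\delta/2$,
$$\|a-a(z)\|_2\le\gamma\sqrt{D/m}.\tag{2}$$

**Step 2: Counters also give a small residual.** HEIR-F keeps $J=\lceil8(m|V|\ln U+\ln(2/\delta))\rceil$ groups of 32 independent AMS counters. By linearity, they can be evaluated on $a-a(z)$ for any tuple $z$.

Fix a vector $y$. By Chebyshev's inequality, the mean square of one group lies in $[\frac12,\frac32]\cdot\|y\|_2^2$ with probability at least $3/4$. By Hoeffding's inequality, the median over the groups leaves this range with probability at most $e^{-J/8}$.

There are $U^{m|V|}$ tuples, so with probability at least $1-\delta/2$ all of their estimates are in range. By (1), some tuple has squared residual at most $D/m$. The tuple with the smallest estimate then has squared residual at most $3D/m$, so it satisfies (2).

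**Step 3: Decoding the residual.** In both variants, $z$ is independent of the CountSketch hashes. Condition on a tuple satisfying (2), and take $B=\lceil4\gamma^2D/(m\eta^2)\rceil$. With probability at least $1-\delta/2$, every entry of $a-a(z)$ is decoded with error at most $2\gamma\sqrt{D/(mB)}\le\eta$. Adding $a(z)$ gives the required estimates.

**Step 4: Memory.** Every counter is an integer of magnitude at most $nD$. The reservoirs, or the AMS counters with their seeds, take $\tilde O(m|V|)$ bits. The CountSketch takes $\tilde O(B)=\tilde O(1+|E|/(m\varepsilon^2))$ bits. ∎

### A.2 Proof of Theorem 4.2 (Memory of HEIR)

For $i\ge0$, let $V_i=\{j:\deg(j)\ge4^i\}$. Let $E_i$ consist of the members of $\mathcal H$ whose smallest degree lies in $[4^i,4^{i+1})$. These members are contained in $V_i$. Charging each to a feature of smallest degree gives $|E_i|\le4^{i+1}|V_i|$.

There are $O(\log d)$ nonempty groups, and we divide $\delta$ equally among them. With $m=\lceil2^i/\varepsilon\rceil$, Lemma 4.1 handles $E_i$ in $\tilde O(|V_i|2^i/\varepsilon)$ bits.

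*Part (ii).* Use HEIR-F for every group. The claim follows from
$$\sum_i|V_i|2^i=\sum_j\ \sum_{i:\,2^i\le\sqrt{\deg(j)}}2^i\le2\sum_j\sqrt{\deg(j)}.$$

*Part (i).* Use Algorithm 1 for the groups with $2^i\le1/\varepsilon$. The same geometric sum, now cut at $\min\{\sqrt{\deg(j)},1/\varepsilon\}$, bounds their memory by $\tilde O(W)$.

The other groups involve only features of degree above $1/\varepsilon^2$. For them, keep $\tilde O(1/\varepsilon^2)$ independent uniform samples restricted to those features. Hoeffding's inequality and a union bound over at most $|\mathcal H|U^{2h}$ boxes give error $\varepsilon$. Each such feature contributes $1/\varepsilon^2$ to $W$, so this also costs $\tilde O(W)$ bits.

The time bound holds because $\phi(x)$ has $\tilde O(|\mathcal H|)$ nonzero entries and $\tilde O(1/\varepsilon^2)$ points are stored. ∎

### A.3 Proof of Theorem 5.1 (Lower Bound for Inheritance)

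We first prove two lemmas. The first builds a bounded function with prescribed correlations, and the second builds the hard classes from it.

Consider independent uniform features on $[U]$, each with a colour in $[g]$. Let $T$ be a power of two with $2T\le U$, and cut $[U]$ into $T$ equal consecutive blocks. Define:

- $\psi_t$ to be $+1$ on the lower half of block $t$, $-1$ on its upper half, and $0$ elsewhere;
- $\omega$ to be $+1$ on the lower half of $[U]$ and $-1$ on the upper half.

For a tuple $e=(j_1,\dots,j_g)$ in which $j_i$ has colour $i$, and for $t\in[T]$, set
$$\chi_{e,t}(x)=\psi_t(x_{j_1})\prod_{i=2}^g\omega(x_{j_i}),$$
$$N_{e,t}=\{x_{j_1}\le(t-\tfrac12)U/T\}\cap\bigcap_{i=2}^g\{x_{j_i}\le U/2\}.$$

**Lemma A.1 (Prescribed correlations).** *Take $k\ge1$ distinct such tuples, and let $0<\theta\le3^{-g}/(T\sqrt k)$. For all signs $\sigma_{e,t}$ there is a function $f$ with $|f|\le1$ and $\mathbb Ef=0$ such that*
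$$\mathbb E[f\,\mathbf 1_{N_{e,t}}]=2^{-g}\theta\,\sigma_{e,t}\qquad\text{for all }e,t.$$

*Proof.* **Step 1: An $L^1$ bound.** Let $p=\sum_{e,t}\alpha_{e,t}\chi_{e,t}$ with real coefficients. Condition on the block $\tau_j$ of every feature $j$ of colour 1. Then $p$ is a polynomial of degree $g$ in independent uniform signs. It has $k$ distinct monomials, with coefficients $\alpha_{e,\tau_{j_1}}$.

Hölder's inequality gives $\mathbb Ep^2\le(\mathbb E|p|)^{2/3}(\mathbb Ep^4)^{1/3}$. Applying this conditionally, followed by Bonami's inequality and Cauchy–Schwarz,
$$\mathbb E\big[|p|\ \big|\ \tau\big]\ge3^{-g}\Big(\sum_e\alpha_{e,\tau_{j_1}}^2\Big)^{1/2}\ge\frac{3^{-g}}{\sqrt k}\sum_e|\alpha_{e,\tau_{j_1}}|.$$
Each $\tau_j$ is uniform on $[T]$. Averaging gives $\mathbb E|p|\ge\theta\|\alpha\|_1$.

**Step 2: Duality.** The set $\{(\mathbb E[f\chi_{e,t}])_{e,t}:|f|\le1\}$ is compact and convex. Its support function at $\alpha$ is $\mathbb E|p|$. By Step 1, this is at least the support function of the cube $[-\theta,\theta]^{kT}$, so the set contains the cube. Choose $f$ with $|f|\le1$ and $\mathbb E[f\chi_{e,t}]=\theta\sigma_{e,t}$ for all $e,t$.

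**Step 3: Removing lower-order terms.** Let $\rho_1$ reflect every feature of colour 1 within its block. For $i\ge2$, let $\rho_i$ apply $u\mapsto U+1-u$ to every feature of colour $i$. These maps are commuting, measure-preserving involutions, and each negates every $\chi_{e,t}$.

Replace $f$ by $(f-f\circ\rho_i)/2$ for each $i$ in turn. This preserves the bound $|f|\le1$ and all the prescribed correlations. The resulting $f$ is odd under every $\rho_i$. It is therefore orthogonal to every function that is invariant under some $\rho_i$, and in particular $\mathbb Ef=0$.

Finally,
$$\mathbf 1_{N_{e,t}}=\Big(\tfrac12\psi_t(x_{j_1})+\mathbf 1\{\tau_{j_1}<t\}+\tfrac12\mathbf 1\{\tau_{j_1}=t\}\Big)\prod_{i=2}^g\frac{\omega(x_{j_i})+1}2.$$
One term of the expansion is $2^{-g}\chi_{e,t}$. Every other term is invariant under some $\rho_i$, and so contributes nothing. ∎

**Lemma A.2 (Hard classes).** *Let $\varepsilon\le1/(4\cdot6^g)$ and $U\ge1/\varepsilon$. There are*
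$$M\ge\frac{g!}{96\cdot36^g\,h^h}\,W(\mathcal H,\varepsilon)$$
*pairs $(N_i,b_i)$, and distributions $P_\sigma$ with uniform marginals indexed by $\sigma\in\{\pm1\}^M$, such that:*

*(a) $N_i=\{x_{j_1}\le v_1,\dots,x_{j_g}\le v_g\}$, with thresholds in $[U-1]$ and $\{j_1,\dots,j_g,b_i\}\in\mathcal H$;*

*(b) $p_i=P_\sigma(N_i)$ does not depend on $\sigma$, and $p_i\ge2^{-g}$;*

*(c) $P_\sigma(N_i\cap\{x_{b_i}\le U/2\})=p_i/2+2\varepsilon\sigma_i$;*

*(d) given $N_i$ and the half of $[U]$ containing $x_{b_i}$, the value $x_{b_i}$ is uniform on that half.*

*Proof.* Put $\lambda=1/(4\cdot6^g\varepsilon)\ge1$.

**Step 1: Colouring.** Colour the features independently and uniformly from $[h]$, and call those of colour $h$ *targets*. For a target $b$, let $r_b$ count the members of $\mathcal H$ that contain $b$ and use all $h$ colours. Set $r_j=0$ for other features. Then $\mathbb Er_j=\deg(j)\,g!/h^h$.

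When $\deg(j)>0$, concavity gives
$$\min\{\sqrt{r_j},\lambda\}\ge\frac{r_j}{\deg(j)}\min\{\sqrt{\deg(j)},\lambda\}.$$
We can therefore fix a colouring with
$$\sum_b\min\{\sqrt{r_b},\lambda\}\ge\frac{g!}{h^h}\sum_j\min\{\sqrt{\deg(j)},\lambda\}.\tag{3}$$

**Step 2: The distribution.** Make the non-target features independent and uniform. For each target with $r_b>0$, keep $k_b=\min\{r_b,\lfloor\lambda^2\rfloor\}$ of the sets counted by $r_b$. Deleting $b$ from them gives $k_b$ distinct tuples.

Let $T_b\ge1$ be the largest power of two not exceeding $\lambda/\sqrt{k_b}$. Then $2T_b\le2\lambda\le U$, and
$$\theta:=2^{g+2}\varepsilon=3^{-g}/\lambda\le3^{-g}/(T_b\sqrt{k_b}).$$
Index the signs $\sigma_i$ by the triples $(b,e,t)$ with $t>T_b/2$, and give all remaining triples the sign $+1$. Lemma A.1 supplies a function $f_b$ of the non-target features. For targets with $r_b=0$, put $f_b=0$.

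Given the non-target features, draw the targets independently. Target $b$ is uniform on the lower half of $[U]$ with probability $(1+f_b)/2$, and otherwise uniform on the upper half. Its marginal is uniform because $\mathbb Ef_b=0$.

For $i=(b,e,t)$, take $N_i=N_{e,t}$ and $b_i=b$. Properties (a) and (d) hold by construction. Property (b) holds because $p_i=2^{1-g}(t-\frac12)/T_b\ge2^{-g}$. For (c),
$$\mathbb E\big[\mathbf 1_{N_i}(1+f_b)/2\big]=p_i/2+2^{-g-1}\theta\sigma_i=p_i/2+2\varepsilon\sigma_i.$$

**Step 3: Counting.** We have $T_b\ge\lambda/(2\sqrt{k_b})$ and $\lfloor\lambda^2\rfloor\ge\lambda^2/2$. Summing over targets with $r_b>0$,
$$M\ge\sum_b\frac{k_bT_b}2\ge\frac\lambda4\sum_b\sqrt{k_b}\ge\frac\lambda6\sum_b\min\{\sqrt{r_b},\lambda\}.$$
Since $\varepsilon\lambda\le1$, we also have $\lambda\sum_j\min\{\sqrt{\deg(j)},\lambda\}\ge(\varepsilon\lambda)^2W=W/(16\cdot36^g)$. Combining these bounds with (3) proves the lemma. ∎

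*Proof of Theorem 5.1.* Draw $\sigma$ uniformly and encode $P_\sigma$. To recover $\sigma_i$, query $N_i\cap\{x_{b_i}\le U/2\}$ and compare the answer with $p_i/2$. By (c), this is correct whenever the error is at most $\varepsilon$. The indexing bound gives $S\ge M/35$. ∎

### A.4 Proof of Corollary 5.3 (Error of Inherited Means)

**Lower bound.** Let $\varepsilon=c\sqrt{r(S)}$ for a small constant $c\le1$. Since $S\ge d$, we have $\varepsilon\le c$. The definition of $r(S)$ gives $W_g(d,\varepsilon)\ge S/c$.

Apply Lemma A.2 to the complete workload, with any power of two $U\ge1/\varepsilon$. Replace each value $x_j$ by $X_j=\Phi^{-1}((x_j-\nu_j)/U)$. Here $\Phi$ is the standard normal distribution function, and the $\nu_j$ are independent and uniform on $(0,1)$. Every $X_j$ is standard normal, and each $N_i$ remains a depth-$g$ node. By (c) and (d),
$$\mathbb E[X_{b_i}\mid N_i]=-\sqrt{2/\pi}\;\frac{4\varepsilon\sigma_i}{p_i}.$$
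This has magnitude above $3\varepsilon$. A rule with mean squared error at most $\varepsilon^2$ therefore recovers $\sigma_i$ with probability at least $8/9$. The indexing bound then gives $S\ge M/35=\Omega(S/c)$, which is false for small $c$. Hence $\mathcal R(S,n)\ge c^2r(S)$.

**Upper bound.** Let $\varepsilon$ be $\sqrt{r(S)}$ times a sufficiently large polylogarithmic factor in $d$, $n$ and $S$. If $\varepsilon>1/2$, answer $0$. The squared error is then at most $\mathbb E[X_b^2\mid N]\le2^g=O(\varepsilon^2)$.

Otherwise, quantise each feature into $U\in[1/\varepsilon,2/\varepsilon)$ cells of equal Gaussian mass. Run Theorem 4.2(i) with $\delta=\varepsilon^2$, which fits in $S$ bits, and clip its answers to $[0,1]$. Rounding $h$ thresholds to cell boundaries changes a probability by at most $h/U$. So the probability of any intersection of at most $h$ threshold conditions is estimated with root mean squared error $O(\varepsilon+n^{-1/2})$.

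Now write
$$A:=\mathbb E[X_b\mathbf 1_N]=\int_0^\infty\big(\Pr[N,X_b>v]-\Pr[N,X_b\le-v]\big)\,dv.$$
Truncating the integral at $L=\sqrt{2\ln(1/\varepsilon)}$ costs at most $\varepsilon$. Substitute the estimated probabilities. By Minkowski's inequality, the resulting $\hat A$ has root mean squared error $O(L(\varepsilon+n^{-1/2}))$.

Let $\hat p$ be the estimate of $p=\Pr[N]$, and output $\hat A/\max\{\hat p,2^{-g}\}$. Since $|A|\le1$ and $p\ge2^{-g}$, the error is at most $2^g|\hat A-A|+4^g|\hat p-p|$. The bound follows. ∎

### A.5 Proof of Theorem 5.5 (One-Pass Greedy Trees)

At a fixed node, maximising $\pi(R)F$ is the same as maximising the *score* $\Psi(R_L)+\Psi(R_R)$.

**Part (i).** Treat the label as feature $d+1$, enlarging $U$ if necessary. Let the workload consist of all sets $e\cup\{d+1\}$ with $e\subseteq[d]$ and $|e|=g+1$. Ordinary features have degree at most $d^g$, and the label has degree at most $d^{g+1}$. Theorem 4.2(i), with $g+1$ in place of $g$ and error $\eta=\varepsilon/12$, therefore uses $\tilde O(W_g(d,\varepsilon))$ bits.

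It estimates all $\pi_c(R)$ and $\pi(R)$ at depth at most $g+1$. For such a node, put
$$\tilde\pi_c=\max\{\hat\pi_c-\eta,0\},\qquad\tilde\pi=\hat\pi+\eta,\qquad\tilde\Psi=\sum_c\tilde\pi_c^2/\tilde\pi,$$
with $0/0=0$. Then $\pi_c^2-4\eta\pi_c\le\tilde\pi_c^2\le\pi_c^2$ and $\pi\le\tilde\pi\le\pi+2\eta$. If $\pi=0$, then $\tilde\Psi=\Psi=0$. Otherwise, using $\Psi\le\pi$,
$$\Psi\ge\tilde\Psi\ge\frac{\pi\Psi}{\pi+2\eta}-4\eta\ge\Psi-6\eta.$$
Every score is thus underestimated by at most $12\eta=\varepsilon$, and none is overestimated. Choosing the best estimated score at each node gives an $\varepsilon$-greedy tree.

**Part (ii).** We show that the memory state after the first task determines each hidden sign with probability at least $3/5$.

**Step 1: The first task.** Put $\varepsilon_0=65(g+3)\varepsilon$ and $U_0=U/4\ge1/\varepsilon_0$. Apply Lemma A.2 with these parameters to the complete workload on features $1,\dots,d-1$. Add an independent uniform feature $d$ on $[U_0]$.

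The first task consists of $n_0$ independent samples of this *old class*, with every value multiplied by 4. The numbers $4v+1$ and $4v+2$ then lie strictly between consecutive old values.

**Step 2: The second task.** To recover $\sigma_i$, write $N_i=\{x_{j_1}\le v_1,\dots,x_{j_g}\le v_g\}$ and $b=b_i$. Define anchor points as follows.

- The point $z_0$ has value $4v_l+1$ in feature $j_l$ for each $l$, value $2U_0+1$ in features $b$ and $d$, and value 1 elsewhere.
- For $1\le l\le g$, the point $z_l$ is $z_0$ with feature $j_l$ raised by one.
- The point $z_*$ is $z_0$ with both features $b$ and $d$ raised by one.

Each of $z_0,\dots,z_g$ appears $16n_0$ times, with its own new class. The point $z_*$ appears $8n_0$ times with each of two further classes. This task does not depend on $\sigma$.

Measure mass in units of $16n_0$ samples. Each anchor has mass 1, the old class has mass $1/16$, and the total is below $g+3$. Since $\Psi$ is homogeneous of degree one, an $\varepsilon$-greedy split loses at most $(g+3)\varepsilon<1/8$ of score in these units.

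**Step 3: The path is forced.** Consider a node containing $z_*$ and exactly $s$ of $z_0,\dots,z_g$, including $z_0$. A split separates at most one anchor from $z_0$, because the anchors differ from $z_0$ in disjoint sets of features. Without the old class, the scores are:

| Anchor separated from $z_0$ | Score |
|---|---|
| None | $(s+\frac12)/(s+1)<1$ |
| $z_*$ | $3/2$ |
| Some $z_l$, possible when $s\ge2$ | $2-\frac1{2s}\ge7/4$ |

Suppose a child has anchor mass $A$, and the squares of its anchor class masses sum to $C\le A^2$. Adding old mass $y$ gives $\Psi=(C+y^2)/(A+y)$. The derivative in $y$ is $1-(A^2+C)/(A+y)^2\in[-1,1]$. So the old class changes every score by at most $1/16$.

The rows of the table therefore stay at least $1/8$ apart. The first $g$ splits on the path of $z_0$ must separate $z_1,\dots,z_g$, in some order. The only split separating $z_l$ is $x_{j_l}\le4v_l+1$. Hence the depth-$g$ node on this path contains $z_0$, $z_*$ and exactly those old samples whose unscaled values lie in $N_i$. Its split must separate $z_*$, so it uses feature $b$ or feature $d$, with threshold $2U_0+1$.

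**Step 4: The last split reveals the sign.** Let $w\le1/16$ be the old mass in this node. If old mass $u$ goes to the side of $z_0$, the score is
$$\Gamma(u)=\frac{1+u^2}{1+u}+\frac{\frac12+(w-u)^2}{1+w-u}.$$
For $0\le u\le w$,
$$\Gamma'(u)=\frac{3/2}{(1+w-u)^2}-\frac2{(1+u)^2}\le\frac32-2\Big(\frac{16}{17}\Big)^2<-\frac14.$$

Let $u_b$ and $u_d$ be the values of $u$ for the two candidate splits. Then $16(u_b-u_d)$ is an average of $n_0$ independent variables in $[-1,1]$. By Lemma A.2(c), its mean is $2\varepsilon_0\sigma_i$. By Chebyshev's inequality, it is within $\varepsilon_0$ of that mean except with probability at most $1/(n_0\varepsilon_0^2)\le1/15$.

In that case the two scores differ by at least $\varepsilon_0/64>(g+3)\varepsilon$. An $\varepsilon$-greedy tree must then use feature $d$ if $\sigma_i=+1$, and feature $b$ if $\sigma_i=-1$.

Resuming the algorithm on the second task thus recovers $\sigma_i$ with probability at least $2/3-1/15=3/5$. The indexing bound gives $S\ge M/35=\Omega(W_g(d,\varepsilon))$. ∎

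### A.6 Proof of Proposition 5.6 (Size of Weighted Buffers)

Put $\lambda=1/(2^{h+1}\varepsilon)\ge1$. Let $q$ be the largest power of two with $q\le d/h$ and $q^{h/2}\le\lambda$. Let $T=\lfloor\lambda/q^{h/2}\rfloor\ge1$, so that $2T\le U$. Let $A$ be a $q\times q$ Hadamard matrix.

The data set has one point for each $(t,i)\in[T]\times[q]^h$. Index $hq$ of the features by pairs $(s,a)\in[h]\times[q]$. Point $(t,i)$ has value $2t-(1+A_{a,i_s})/2$ in feature $(s,a)$. All other features are constant.

Let $\Delta(t,i)$ be the buffer weight of the point minus $1/(Tq^h)$, where omitted points have weight zero. Fix $t$ and $(a_1,\dots,a_h)\in[q]^h$. On the data, the function $(t',i)\mapsto\mathbf 1\{t'=t\}\prod_sA_{a_s,i_s}$ is a signed sum of $2^h$ box indicators. Hence
$$\Big|\sum_i\Delta(t,i)\prod_sA_{a_s,i_s}\Big|\le2^h\varepsilon.$$
The matrix $q^{-h/2}A^{\otimes h}$ is orthogonal, so
$$\sum_i\Delta(t,i)^2\le4^h\varepsilon^2=\frac1{4\lambda^2}\le\frac1{4T^2q^h}.$$
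Each omitted point contributes $1/(T^2q^{2h})$ to this sum. At most $q^h/4$ points are therefore omitted for each $t$, and the buffer has at least $\frac34Tq^h\ge\frac38\lambda q^{h/2}$ rows. By the maximality of $q$, we have $q^{h/2}\ge\min\{(d/2h)^{h/2},2^{-h/2}\lambda\}$, which gives the claim. ∎
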